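# Worst-Case Fit of Symmetric Nonnegative Matrix Factorization: Sharp Orders for Every Number of Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Symmetric nonnegative matrix factorization (SYM-NMF) approximates a symmetric nonnegative $n\times n$ matrix $A$ by $UU^T$, where $U\ge0$ has $r$ columns. It is often applied to adjacency matrices, which are indefinite and cannot be fitted exactly. We ask how much of $\|A\|_F^2$ it is guaranteed to explain, and answer up to absolute constant factors. Over all symmetric nonnegative matrices, the worst-case explained fraction has order $\min\{r/n,\ r^{1/4}n^{-1/2},\ n^{-1/4}\}$. Over simple graphs with $m$ edges and average degree $d\ge1$, isolated vertices allowed, the worst-case explained amount has order $d^2+\min\{rd,\ r^{1/3}m^{2/3},\ m^{6/7}\}$. A deterministic polynomial-time initialization attains both guarantees. Finally, for $r\ge3$ and unrestricted $n$, the best positive semidefinite approximation of rank at most $r$ can explain more than SYM-NMF by a factor of order $r/\log^2r$, and no more.

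*Keywords:* symmetric nonnegative matrix factorization, adjacency matrix, approximation guarantee, initialization, completely positive matrix

## 1. Introduction

SYM-NMF is a standard tool for clustering and network analysis. Given a symmetric nonnegative matrix $A\ne0$ of order $n$ and an integer $r\ge1$, it solves

$$\min_{U\in\mathbb R^{n\times r},\ U\ge0} f(U),\qquad f(U)=\tfrac12\|A-UU^T\|_F^2. \tag{1}$$

Tian et al. [1] designed the algorithm CASNMF so that (1) can be treated when $A$ is not positive definite, with adjacency matrices as the main application. They compare algorithms by the objective values reached, and they mention choosing the least $r$ that gives a good enough approximation. For an adjacency matrix, however, the minimum of $f$ is positive for every $r$. This raises a prior question: *how good a fit can one count on with $r$ columns, and which inputs are the worst?*

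We measure the fit by the **explained energy**

$$E_r(A)=\|A\|_F^2-2\min_{U\ge0} f(U).$$

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, logarithms are natural, and a network is a simple graph. The contributions are as follows.

1) **Matrices.** Let $\rho(n,r)$ be the infimum of $E_r(A)/\|A\|_F^2$ over nonzero symmetric nonnegative matrices of order $n$. Then

$$\rho(n,r)\asymp\min\{r/n,\ r^{1/4}n^{-1/2},\ n^{-1/4}\}.$$

Moreover, $\rho(n,r)\sim r/n$ when $r=o(n^{2/3})$. The identity matrix is therefore asymptotically the worst input in this range, and it ceases to be so when $r/n^{2/3}\to\infty$.

2) **Networks.** Among networks with $n$ vertices, $m$ edges and average degree $d=2m/n\ge1$, the least explained energy has order

$$\Phi(n,m,r)=d^2+\min\{rd,\ r^{1/3}m^{2/3},\ m^{6/7}\}.$$

Among connected networks it has order $\Phi+\min(r,n)$.

3) **Initialization.** The lower bounds in 1) and the bound $\Phi$ in 2) are attained by an explicit starting matrix. Any algorithm that does not increase $f$ preserves them.

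4) **Comparison with eigenvalues.** For $r\ge3$, the supremum over all orders and all inputs of the ratio between the energy explained by the top $r$ nonnegative eigenvalues and $E_r$ has order $r/\log^2r$.

Section 2 collects basic properties and reviews existing bounds. Section 3 gives the initialization and the proofs. Section 4 discusses examples, and Section 5 concludes.

## 2. Explained energy and existing bounds

Write $\langle X,Y\rangle=\operatorname{tr}X^TY$, and let $\|\cdot\|_{op}$ be the spectral norm. Inequalities between matrices are entrywise. Let $\lambda=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$. The energy explained by the best positive semidefinite matrix of rank at most $r$ is

$$S_r(A)=\sum_{i\le\min(r,n)}\max(\lambda_i,0)^2 .$$

Optimizing the scale of $U$ in (1) gives

$$\sqrt{E_r(A)}=\max\left\{\frac{\langle A,X\rangle}{\|X\|_F}:\ X=UU^T\ne0,\ U\in\mathbb R^{n\times r},\ U\ge0\right\}. \tag{2}$$

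We use four consequences.

- **(P1)** $E_r(A)$ is nondecreasing in $r$ and in the entries of $A$. It is unchanged by relabelling indices or adding zero rows and columns, and $\sqrt{E_r}$ is subadditive in $A$.
- **(P2)** $\lambda^2\le E_r(A)\le S_r(A)$. The first inequality comes from a nonnegative Perron vector.
- **(P3)** Every $X$ in (2) has $\operatorname{tr}X\le\sqrt{\min(r,n)}\,\|X\|_F$. Hence $|\sqrt{E_r(A)}-\sqrt{E_r(A')}|\le\sqrt r\,\|A-A'\|_{op}$.
- **(P4)** $E_r(A\otimes J_b)\le b^2E_r(A)$, where $J_b$ is the all-ones matrix of order $b$. Indeed, $A\otimes J_b=L^TAL$ with $L=I\otimes\mathbf 1^T\ge0$, and $\|LXL^T\|_F\le b\|X\|_F$.

Convergence results such as those of [1] concern stationarity and do not bound the value reached. Problem (1) can have spurious local minima [2], and it is strongly NP-hard already for $r=2$ [3].

The closest results concern $S_n$, the *positive square energy* of a graph. Zhang [4], building on Räty, Sudakov and Tomon [5], proved that

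$$S_n\ge m/n^{1/4}\qquad\text{and}\qquad S_n\gtrsim m^{6/7}/(\log\log m)^{8/3}.$$

Strongly regular graphs studied by Elphick and Linz [6] show that both exponents are optimal. Goldberg and Shaked-Monderer [7] had used strongly regular graphs to show that a nonnegative matrix can be almost opposite to a positive semidefinite one. Liu, Tang and Zhang [8] proved that $S_n\ge n-1$ for connected graphs.

These lower bounds allow unrestricted rank and factors of either sign. By (P2) they give no lower bound on $E_r$, and Theorem 8 shows that $E_r$ can be much smaller than $S_r$. Our results show that the exponents $1/4$ and $6/7$ survive the nonnegativity constraint, with no logarithmic loss. They also determine the dependence on $r$, which to our knowledge has not been studied.

Several tools are borrowed. Vectors supported on a vertex and its neighbours are used for discrepancy in [5]. Lemma 1 is Maurey's sampling argument [9]. Gaussian projections of a spectral embedding, and the noisy hypercube as an extremal example, come from work on higher-order Cheeger inequalities [10, 11].

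## 3. The guarantees and their sharpness

### 3.1. A new initialization for SYM-NMF

Let $\|W\|_{(4)}=\|WW^T\|_F^{1/2}$ be the Schatten 4-norm, and define

$$N(W)=\Big(\|W\|_{(4)}^4+\tfrac1r\|W\|_F^4\Big)^{1/4}.$$

This is a norm, and $N(ZW)\le\|Z\|_{op}N(W)$. Its second term accounts for the cost of keeping only $r$ columns.

**Lemma 1.** *Let $w\ge0$ be a random vector with $0<\mathbb E\|w\|_2^2<\infty$, and let $Y=\mathbb E\,ww^T$. Then*

$$\langle A,Y\rangle\le\sqrt{E_r(A)}\,\big(\|Y\|_F^2+(\operatorname{tr}Y)^2/r\big)^{1/2}.$$

PROOF. Put $\tau=\operatorname{tr}Y$. Reweight the law of $w$ by $\|w\|_2^2/\tau$, and draw independent copies $z_1,\dots,z_r$ of $w/\|w\|_2$ from this law. The matrix $X=(\tau/r)\sum_sz_sz_s^T$ satisfies

$$\mathbb EX=Y,\qquad \mathbb E\|X\|_F^2=\tau^2/r+(1-1/r)\|Y\|_F^2. \tag{3}$$

By (2), $\langle A,X\rangle\le\sqrt{E_r(A)}\|X\|_F$. Take expectations and apply Jensen's inequality. ∎

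When $Y=WW^T$, the sampling can be replaced by a greedy choice.

**Algorithm 1.** *Reduction of a nonzero matrix $W\ge0$ to $r$ columns*

1) Put $Y=WW^T$, $\tau=\operatorname{tr}Y$ and $c=\langle A,Y\rangle/N(W)^4$.
2) For $s=1,\dots,r$, choose among the normalized nonzero columns $z$ of $W$ one that maximizes
$$z^T\Big(A-\sum_{l<s}u_lu_l^T-(1-s/r)\,cY\Big)z,$$
and put $u_s=\sqrt{c\tau/r}\;z$.
3) Return $U=(u_1,\dots,u_r)$.

**Lemma 2.** *The output of Algorithm 1 satisfies $\|A\|_F^2-2f(U)\ge\langle A,WW^T\rangle^2/N(W)^4$.*

PROOF. Sample the columns of $W$ as in Lemma 1. By (3),

$$\mathbb E\|A-cX\|_F^2\le\|A\|_F^2-\langle A,Y\rangle^2/N(W)^4 .$$

Given the first $s$ samples, the conditional expectation of $\|A-cX\|_F^2$ is

$$\Big\|A-\sum_{l\le s}u_lu_l^T-(1-s/r)cY\Big\|_F^2$$

plus a variance term that does not depend on those samples. All candidates for $u_s$ have the same length, so step 2 minimizes this quantity. A minimum is at most an average, so the conditional expectation never increases. ∎

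For nonzero $P,Q\ge0$ of the same size, define

$$\operatorname{mix}(P,Q)=tP+t^{-1}Q,\qquad t=\big(N(Q)/N(P)\big)^{1/2}.$$

Let $a_v$ be column $v$ of $A$, let $\sigma_v=\|a_v\|_2$, and let $e_v$ be the $v$-th coordinate vector.

**Algorithm 2.** *Initialization for SYM-NMF*

1) The first candidate has $r$ columns equal to $\sqrt{\lambda/r}\,x$, where $x\ge0$ is a unit Perron vector.
2) Let $W_1$ have columns $\sigma_vy_v/\|y_v\|_2$, where $y_v=\sigma_ve_v+a_v$. The column is zero if $\sigma_v=0$. Take $W_1$, $\operatorname{mix}(I,A)$ and $\operatorname{mix}(A,A^2)$ as *test matrices*.
3) If $A$ is the adjacency matrix of a network with $m$ edges and degrees $d_v$, do the following.
   - Orient each edge away from an endpoint of larger degree, breaking ties arbitrarily.
   - Call an edge *light* if its tail has degree at most $m/r$, and *heavy* otherwise. Keep a class with at least $m/2$ edges.
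   - Put $b_{vw}=1$ if $v\to w$ is kept, and $b_{vw}=0$ otherwise. Let $V_0$ be the set of tails of kept edges.
   - With $h_v=\min(d_v,\lambda)$, define for $v\in V_0$
   $$P_{vv}=\sqrt{h_v},\qquad Q_{wv}=b_{vw}/\sqrt{h_v},\qquad Z_{vw}=b_{vw}/h_v .$$
   All other entries of these $n\times n$ matrices are zero.
   - Add $\operatorname{mix}(P,Q)$ and $\operatorname{mix}(Q,ZQ)$ to the test matrices.
4) Apply Algorithm 1 to each test matrix. Return the candidate with the smallest value of $f$.

Apart from one Perron eigenpair, this takes $O(n^3+rn^2)$ arithmetic operations and square roots. The output may have zero entries, which multiplicative updates cannot change but CASNMF can. When CASNMF updates one element at a time it does not increase $f$ [1, Theorem 2], so it preserves the guarantees below.

### 3.2. Proof of the lower bounds

In this subsection, $E=\|A\|_F^2-2f(U)$ for the output $U$ of Algorithm 2. By step 1 and Lemma 2,

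$$\lambda^2\le E\le E_r(A),\qquad \langle A,WW^T\rangle\le\sqrt E\,N(W)^2\ \text{ for each test matrix }W. \tag{4}$$

The next lemma is the main step. Its second part says that if little energy is explained, then the fourth moments that would spoil our test matrices are also small.

**Lemma 3.** *(a) If $\operatorname{mix}(P,Q)$ is a test matrix, then $\langle P,AQ\rangle\le2\sqrt E\,N(P)N(Q)$.*

*(b) If $Q,Z\ge0$, $QQ^T\le AZ$ and $\operatorname{mix}(Q,ZQ)$ is a test matrix, then*

$$\|Q\|_{(4)}^4\le2\sqrt E\,\|Z\|_{op}N(Q)^2,\qquad N(Q)^2\le2\sqrt E\,\|Z\|_{op}+\|Q\|_F^2/\sqrt r .$$

PROOF. For $W=\operatorname{mix}(P,Q)$, nonnegativity gives $\langle A,WW^T\rangle\ge2\langle P,AQ\rangle$. The triangle inequality gives $N(W)^2\le4N(P)N(Q)$. Now (4) proves (a).

For (b), we have

$$\|Q\|_{(4)}^4=\langle Q,QQ^TQ\rangle\le\langle Q,AZQ\rangle\le2\sqrt E\,N(Q)N(ZQ),$$

which proves the first bound. Thus $x=N(Q)^2$ satisfies $x^2\le\alpha x+\beta^2$, with $\alpha=2\sqrt E\|Z\|_{op}$ and $\beta=\|Q\|_F^2/\sqrt r$. Hence $x\le\alpha+\beta$. ∎

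**Theorem 4.** *For every nonzero symmetric nonnegative $A$ of order $n$, with $k=\min(r,n)$,*

$$\frac{E}{\|A\|_F^2}\ge\frac18\min\Big\{\frac kn,\ \frac{k^{1/4}}{\sqrt n}\Big\}
\qquad\text{and}\qquad
\frac{E}{\|A\|_F^2}\ge\frac{r/n}{(1+4r^{3/2}/n)^2}.$$

PROOF. Put $M=\|A\|_F^2$ and $\rho=E/M$. Lemma 3(b) with $Q=Z=A$, together with $\lambda\le\sqrt E$, gives

$$N(A)^2\le2E+M/\sqrt r,\qquad \|A\|_{(4)}^4\le2E\,(2E+M/\sqrt r). \tag{5}$$

Since $N(I)^4=n+n^2/r\le2n^2/k$, Lemma 3(a) for the pair $(I,A)$ gives

$$M^2\le4\sqrt2\,E\,\frac n{\sqrt k}\Big(2E+\frac M{\sqrt k}\Big),
\quad\text{that is,}\quad
1\le8\sqrt2\,\frac{n\rho^2}{\sqrt k}+4\sqrt2\,\frac{n\rho}k .$$

If the first claim failed, the right side would be less than $\sqrt2/8+\sqrt2/2<1$.

For the second claim we use $W_1$. We have $\|y_v\|_2^2=2\sigma_v^2+2\sigma_va_{vv}$. Also $a_v^TAa_v\ge a_{vv}\sigma_v^2$, by keeping only row $v$ of $A$. Therefore

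$$y_v^TAy_v=\sigma_v^2a_{vv}+2\sigma_v^3+a_v^TAa_v\ge\sigma_v\|y_v\|_2^2 .$$

By the power mean inequality,

$$\langle A,W_1W_1^T\rangle\ge\sum_v\sigma_v^3\ge M^{3/2}/\sqrt n .$$

Next, $\|W_1\|_F^2=M$ and $0\le W_1\le(\operatorname{diag}(\sigma_v)+A)/\sqrt2$. Since $\sum_v\sigma_v^4\le\|A^2\|_F^2=\|A\|_{(4)}^4$, we get $\|W_1\|_{(4)}^4\le4\|A\|_{(4)}^4$. By (5),

$$N(W_1)^4\le16E^2+8EM/\sqrt r+M^2/r=(4E+M/\sqrt r)^2 .$$

Thus (4) gives $\rho\,(1+4\sqrt r\,\rho)^2\ge r/n$. If $\rho\le r/n$, substitute this bound in the parenthesis. If $\rho>r/n$, the claim is immediate. ∎

**Theorem 5.** *For every network with $n$ vertices and $m\ge1$ edges, $E\ge\Phi(n,m,r)/151$.*

PROOF. Let $B=(b_{vw})$, $P$, $Q$ and $Z$ be as in step 3. Then

$$\langle P,AQ\rangle=\sum_{v,w}b_{vw}\ge m/2,\qquad QQ^T=B^TZ\le AZ .$$

For $v\in V_0$ we have $Z_{vw}\le b_{vw}/d_v+a_{vw}/\lambda$. The matrix $(b_{vw}/d_v)$ has row sums at most 1. Its column sums are also at most 1, because $d_v\ge d_w$ whenever $v\to w$. Hence $\|Z\|_{op}\le2$. As $\lambda\ge d=2m/n$, the same estimate gives

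$$\|Q\|_F^2=\sum_{v,w}Z_{vw}\le n+m/\lambda\le3n/2 .$$

By Lemma 3(a),

$$m^2\le16E\,N(P)^2N(Q)^2. \tag{6}$$

*Case I: the light edges were kept.* Here $\sum_{V_0}h_v\le2m$ and $h_v\le m/r$, so $N(P)^4\le6m^2/r$. Lemma 3(b) gives $N(Q)^2\le4\sqrt E+3n/(2\sqrt r)$. Substituting in (6) and using $n=2m/d$, we obtain

$$1\le160\Big(\frac E{r^{1/3}m^{2/3}}\Big)^{3/2}+120\,\frac E{rd}.$$

This forces $E\ge\frac1{150}\min\{rd,\ r^{1/3}m^{2/3}\}$.

*Case II: the heavy edges were kept.* Now $|V_0|\le2r$, so $P$ and $Q$ have rank at most $2r$. Any matrix $W$ of such rank satisfies $N(W)^4\le3\|W\|_{(4)}^4$. Thus

$$N(P)^4\le3\sum_{V_0}h_v^2\le6m\lambda,\qquad N(Q)^4\le12\sqrt E\,N(Q)^2,$$

the latter by Lemma 3(b). Substituting in (6) gives

$$m^{3/2}\le192\sqrt6\,E^{3/2}\lambda^{1/2}\le471\,E^{7/4}.$$

Hence $E\ge m^{6/7}/34$.

In both cases the minimum in $\Phi$ is at most $150E$. Finally, $d^2\le\lambda^2\le E$. ∎

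### 3.3. Proof of sharpness

The main examples are disjoint unions of copies of a random graph.

**Lemma 6.** *Let $K\ge1$ and $\nu\ge2$ be integers, and let $1\le\delta\le\nu^{3/4}$. There is a network with $K\nu$ vertices and at least $K\nu\delta/4$ edges such that, for every $r$,*

$$E_r\lesssim K\delta^2+\nu\sqrt{K\min(r,K\nu)} .$$

PROOF. Put $p=\delta/\nu$. By Appendix A, there is a graph on $\nu$ vertices with at least $\nu\delta/4$ edges whose adjacency matrix $A_0$ satisfies

$$u^TA_0u\lesssim p\|u\|_1^2+\|u\|_1\|u\|_2\qquad\text{for all }u\ge0. \tag{7}$$

Take $K$ disjoint copies. For $X=UU^T$ with $U\ge0$, let $\Sigma$ be the sum of the entries in the $K$ diagonal blocks of $X$. Apply (7) to every block of every column of $U$. Summing and using the Cauchy–Schwarz inequality gives

$$\langle A,X\rangle\lesssim p\Sigma+\sqrt{\Sigma\operatorname{tr}X}.$$

The blocks contain $K\nu^2$ entries, so $\Sigma\le\nu\sqrt K\,\|X\|_F$. The claim follows from (P3) and (2). ∎

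**Theorem 7.** *(a) For all $n,r\ge1$, we have $\rho(n,r)\asymp\min\{r/n,\ r^{1/4}n^{-1/2},\ n^{-1/4}\}$. If $r=o(n^{2/3})$, then $\rho(n,r)\sim r/n$.*

*(b) If $n/2\le m\le\binom n2$, the minimum of $E_r$ over networks with $n$ vertices and $m$ edges is $\asymp\Phi(n,m,r)$.*

*(c) If $n\ge2$ and $n-1\le m\le\binom n2$, the minimum over connected such networks is $\asymp\Phi(n,m,r)+\min(r,n)$.*

PROOF. (a) Put $k=\min(r,n)$. The identity matrix has $E_r=k$, so $\rho(n,r)\le k/n$. For $n\ge2$, apply Lemma 6 with $K=1$, $\nu=n$ and $\delta=k^{1/4}\sqrt n$. It gives $E_r\lesssim n\sqrt k$ and $\|A\|_F^2\ge n\delta/2$, so $\rho(n,r)\lesssim k^{1/4}/\sqrt n$. Theorem 4 supplies both lower bounds.

(b) The lower bound is Theorem 5. For the upper bound we may assume that $n$ is large, since $E_r\le2m$ and $\Phi\ge1$. By Appendix B, it suffices to find a network with at most $n$ vertices, with $\gtrsim m$ edges, and with $E_r\lesssim\Phi$. There are four cases.

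*Case 1: $d\ge n^{3/4}$.* Put $\nu=\lceil(n/d)^4\rceil$, so that $2\le\nu\le n$, and put $b=\lfloor n/\nu\rfloor$. Let $A_0$ be given by Lemma 6 with $K=1$ and $\delta=\nu^{3/4}$. The network $A_0\otimes J_b$ has $\gtrsim b^2\nu^{7/4}\gtrsim nd$ edges. By (P4), it has $E_r\lesssim b^2\nu^{3/2}\le d^2$.

In the remaining cases $d<n^{3/4}$, and hence $m^{4/7}\le n$.

*Case 2: the minimum in $\Phi$ is $m^{6/7}$.* Use Lemma 6 with $K=1$, $\nu=\lceil m^{4/7}\rceil$ and $\delta=\nu^{3/4}$. There are at least $m/4$ edges, and $E_r\lesssim\nu^{3/2}\lesssim m^{6/7}$.

*Case 3: the minimum is $r^{1/3}m^{2/3}$.* Then $m/d^{3/2}\le r\le m^{4/7}\le n$. In particular $d\ge m^{2/7}$, so $d$ is large. Put

$$\kappa=r^{1/3}n^{2/3}d^{-4/3},\qquad K=\max(1,\lfloor\kappa\rfloor),\qquad \nu=\lfloor n/K\rfloor .$$

Since $r\le n$ and $d<n^{3/4}$, we have $n/K\ge d^{4/3}$. Thus $\nu\ge2$, and $\delta=\min(d,\nu^{3/4})$ is at least $d/2$. Lemma 6 gives $\gtrsim nd$ edges. As $\kappa/2\le K\le1+\kappa$, it also gives

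$$E_r\lesssim Kd^2+n\sqrt{r/K}\lesssim d^2+r^{1/3}(nd)^{2/3}.$$

*Case 4: the minimum is $rd$.* We use a theorem of Marcus, Spielman and Srivastava [12]. For every even $n'$ and every $D\ge3$, there is a $D$-regular bipartite multigraph on $n'$ vertices whose eigenvalues, apart from one copy each of $D$ and $-D$, have absolute value at most $2\sqrt{D-1}$.

Take $n'=2\lfloor n/2\rfloor$ and $D=\lceil d\rceil+2$, and let $\tilde A$ be the adjacency matrix. Its entries sum to $n'D$, and $\|\tilde A\|_F^2\le2D^2+4n'D$. By the Cauchy–Schwarz inequality, it has at least

$$\frac{(n'D)^2}{2D^2+4n'D}\gtrsim nd$$

nonzero entries. By (P1) and (P2), the underlying simple graph has $E_r\le S_r(\tilde A)\le D^2+4rD$.

(c) A minimal edge cover of a connected network is a spanning forest of stars. Let the stars have $t_1\ge t_2\ge\cdots\ge1$ edges, so that $\sum_it_i\ge n/2$. Using the Perron vector of each of the $r$ largest stars as a column gives

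$$E_r\ge\sum_{i\le r}t_i\ge\min(r,n/2).$$

With Theorem 5, this proves the lower bound.

For the upper bound, add a Hamiltonian path to the network from (b). Then delete edges outside the path until $m$ remain. The path has $E_r\le4\min(r,n)$ by (P2), so (P1) finishes the proof. ∎

### 3.4. Comparison with the eigenvalue decomposition

Property (P2) gives the trivial bound $S_r\le rE_r$. It can be improved by a factor of order $\log^2r$, and by no more.

**Theorem 8.** *For $r\ge3$,*

$$\sup_A\frac{S_r(A)}{E_r(A)}\asymp\frac r{\log^2r},$$

*where $A$ ranges over nonzero symmetric nonnegative matrices of all orders. The same holds if $A$ is restricted to positive definite matrices, or to adjacency matrices of networks.*

PROOF. *Upper bound.* Fix $2\le k\le\min(r,n)$. Let the columns of $F\in\mathbb R^{n\times k}$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. Write row $i$ of $F$ as $\ell_ix_i^T$, with $\ell_i\ge0$ and $\|x_i\|_2=1$, and put $c_{ij}=x_i^Tx_j$. Then

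$$\sum_i\ell_i^2=k,\qquad \sum_{i,j}\ell_i^2\ell_j^2c_{ij}^2=\|FF^T\|_F^2=k .$$

Let $g$ be a standard Gaussian vector in $\mathbb R^k$. Put $t=\frac12\log k$ and

$$w_i=\ell_i\exp\big(\sqrt t\,g^Tx_i-t/2\big).$$

The matrix $Y=\mathbb E\,ww^T$ has entries $\ell_i\ell_je^{tc_{ij}}$. Since $A\ge0$ and $e^z\ge ez$ for all real $z$,

$$\langle A,Y\rangle\ge e\,t\,\langle A,FF^T\rangle=e\,t\,(\lambda_1+\dots+\lambda_k).$$

For $|c|\le1$, the power series of $\cosh$ gives

$$e^{2tc}\le2\cosh(2tc)\le2+c^2e^{2t}=2+kc^2 .$$

Hence $\|Y\|_F^2\le3k^2$. Also $(\operatorname{tr}Y)^2/r=k^3/r\le k^2$. Lemma 1 now yields

$$\lambda_k\le\frac{\lambda_1+\dots+\lambda_k}k\le\frac{4\sqrt{E_r}}{e\log k}.$$

Summing the squares of the positive eigenvalues, and using $\lambda_1^2\le E_r$, we get

$$S_r\le E_r\Big(1+\frac{16}{e^2}\sum_{k=2}^r\frac1{\log^2k}\Big)\lesssim\frac{r}{\log^2r}\,E_r .$$

*Lower bound.* Put $\eta=1/\log r\in(0,1)$ and $n=2^r$. Let $T$ be the $r$-th Kronecker power of

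$$\frac12\begin{pmatrix}1+\eta&1-\eta\\1-\eta&1+\eta\end{pmatrix}.$$

It is positive definite, with entries in $(0,1)$. Its largest eigenvalues are 1 and $r$ copies of $\eta$, so $S_r(T)\ge r\eta^2$.

The hypercontractive inequality [13, Chapter 9] states that

$$\frac1n\,u^TTu\le\Big(\frac1n\sum_i|u_i|^{1+\eta}\Big)^{2/(1+\eta)}.$$

With $\theta=(1-\eta)/(1+\eta)$, Hölder's inequality turns this into

$$u^TTu\le\big(\|u\|_1^2/n\big)^\theta\big(\|u\|_2^2\big)^{1-\theta}.$$

Sum over the columns of $U\ge0$ and apply Hölder's inequality again. For $X=UU^T$, this gives

$$\langle T,X\rangle\le\big(\mathbf 1^TX\mathbf 1/n\big)^\theta(\operatorname{tr}X)^{1-\theta}\le r^{(1-\theta)/2}\|X\|_F .$$

Thus $E_r(T)\le r^{2\eta}=e^2$, and $S_r(T)/E_r(T)\ge r/(e^2\log^2r)$.

To obtain a network, join distinct vertices independently, with probabilities given by the entries of $T\otimes J_b$. For fixed $r$ we have $\mathbb E\operatorname{tr}(A-\mathbb EA)^4=O(b^3)$. Some outcome therefore satisfies $\|A-T\otimes J_b\|_{op}=o(b)$ as $b\to\infty$. By (P3), (P4) and Weyl's inequality,

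$$E_r(A)\le(e^2+o(1))\,b^2,\qquad S_r(A)\ge(r\eta^2-o(1))\,b^2 .$$

Letting $b\to\infty$ completes the proof. ∎

## 4. Examples

The following examples are analytical; we report no numerical experiments.

**Separated cliques.** The first synthetic network in [1] consists of cliques of sizes 20, 20, 25, 25, 30 and 30. Here $\|A\|_F^2=3700$. For $r\ge6$, one column per clique gives $E_r=S_r=3556$. The smallest objective value observed in [1], namely $72=(3700-3556)/2$, is therefore the global minimum. This network is far from the worst case, as 96% of its energy is explained.

**Networks without short cycles.** Let $A$ be $d$-regular, with no cycles of length 3 or 4, and take $U=\sqrt d\,I+A$. Then $\langle A,UU^T\rangle=2nd^{3/2}$ and $\|UU^T\|_F^2\le9nd^2$. Hence $E_n\ge\frac49\|A\|_F^2$. When $r$ is large, a substantial explained fraction is thus no evidence of dense communities.

**Average degree $\sqrt n$.** The total energy has order $n^{3/2}$. Table 1, obtained from Theorem 7(b), shows that all four terms of $\Phi$ occur.

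*Table 1: Least explained energy over networks with $d\asymp\sqrt n$*

| Number of columns | Order of the least $E_r$ |
|---|---|
| $r\le n^{1/2}$ | $n$ |
| $n^{1/2}\le r\le n^{3/4}$ | $r\sqrt n$ |
| $n^{3/4}\le r\le n^{6/7}$ | $r^{1/3}n$ |
| $r\ge n^{6/7}$ | $n^{9/7}$ |

## 5. Conclusions

We have determined, up to absolute constants and for every number of columns, how much SYM-NMF must explain of a symmetric nonnegative matrix and of a network with average degree at least one. An explicit initialization achieves these amounts. We have also determined the order of the largest loss relative to the eigenvalue decomposition.

The guarantees apply to global minimizers, and those of Section 3.2 also apply to descent methods started from Algorithm 2. We do not claim them for arbitrary local minimizers, and it would be useful to know whether they hold there. Two other open questions are the leading constant of $\rho(n,r)$ when $r\gtrsim n^{2/3}$, and the order of the ratio in Theorem 8 when $n$ is only polynomial in $r$.

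## Appendix A.

We prove that for $\nu\ge2$ and $1/\nu\le p\le\nu^{-1/4}$ there is a graph on $\nu$ vertices, with at least $p\nu^2/4$ edges, that satisfies (7). For bounded $\nu$ the complete graph works, because $u^TA_0u\le\|u\|_1^2\le\sqrt\nu\,\|u\|_1\|u\|_2$.

For large $\nu$, take the random graph $G(\nu,p)$. It has enough edges with probability $1-o(1)$. Fix vertex sets $S,T$ of sizes $1\le s\le t$, and let $\xi$ count the edges with one end in $S$ and the other in $T$. Then $\mathbf 1_S^TA_0\mathbf 1_T\le2\xi$, and $\xi$ is binomial with mean at most $pst$. For $x=e^2pst+20ts^{1/3}$, Chernoff's bound gives

$$\Pr(\xi\ge x)\le(epst/x)^x .$$

- If $s^{1/3}\ge\log\nu$, this is at most $e^{-x}\le\nu^{-20t}$.
- Otherwise $epst/x\le ps^{2/3}\le\nu^{-1/5}$ for large $\nu$, and the probability is at most $\nu^{-4t}$.

For each $t$ there are at most $\nu^{2t}$ pairs $(S,T)$. By a union bound, with probability $1-o(1)$ all pairs satisfy

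$$\mathbf 1_S^TA_0\mathbf 1_T\le15p|S||T|+40\big(|T||S|^{1/3}+|S||T|^{1/3}\big). \tag{A.1}$$

For $u\ge0$, write $u=\int_0^\infty\mathbf 1_{S_y}\,dy$ with $S_y=\{i:u_i>y\}$. Then $\int_0^\infty|S_y|\,dy=\|u\|_1$. If $u_{(1)}\ge u_{(2)}\ge\cdots$ are the ordered entries of $u$, then

$$\int_0^\infty|S_y|^{1/3}dy=\sum_ju_{(j)}\big(j^{1/3}-(j-1)^{1/3}\big)\le\sum_ju_{(j)}j^{-2/3}\le2\|u\|_2 .$$

Integrating (A.1) over pairs of level sets gives $u^TA_0u\le15p\|u\|_1^2+160\|u\|_1\|u\|_2$, which is (7).

## Appendix B.

Suppose a network $G_0$ has at most $n$ vertices, has $m_0\gtrsim m$ edges, and satisfies $E_r\lesssim\Phi(n,m,r)$. We show that some network with exactly $n$ vertices and $m$ edges also satisfies $E_r\lesssim\Phi$.

Put $q=m/\binom n2$. If $q>1/2$, every such network has $E_r\le nd\le4d^2$.

Otherwise, add isolated vertices to $G_0$ until it has $n$ vertices. Take the union of $L=\lceil2m/m_0\rceil\lesssim1$ independent random relabellings of it. Each pair of vertices is an edge of the union with probability at least $1-e^{-2q}\ge q$, so some outcome has at least $m$ edges. Delete edges until exactly $m$ remain. By (P1), the resulting network has $E_r\le L^2E_r(G_0)\lesssim\Phi$.

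## References

[1] L.-P. Tian, P. Luo, H. Wang, H. Zheng, F.-X. Wu, CASNMF: A converged algorithm for symmetrical nonnegative matrix factorization, Neurocomputing 275 (2018).

[2] R. Y. Zhang, Nonnegative low-rank matrix recovery can have spurious local minima, arXiv:2505.03717, 2025.

[3] A. Vandaele, Strong NP-hardness of rank-2 nonnegative matrix factorization, arXiv:2610.21874, 2026.

[4] S. Zhang, Extremal values for the square energies of graphs, arXiv:2409.15504, 2024.

[5] E. Räty, B. Sudakov, I. Tomon, Positive discrepancy, MaxCut, and eigenvalues of graphs, arXiv:2311.02070, 2023.

[6] C. Elphick, W. Linz, Symmetry and asymmetry between positive and negative square energies of graphs, Electronic Journal of Linear Algebra 40 (2024).

[7] F. Goldberg, N. Shaked-Monderer, On the maximum angle between copositive matrices, arXiv:1307.7519, 2013.

[8] Y. Liu, Q. Tang, S. Zhang, The positive and negative square-energy conjecture, arXiv:2607.18031, 2026.

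[9] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[10] A. Louis, P. Raghavendra, P. Tetali, S. Vempala, Many sparse cuts via higher eigenvalues, in: Proceedings of the 44th ACM Symposium on Theory of Computing, 2012.

[11] J. R. Lee, S. Oveis Gharan, L. Trevisan, Multiway spectral partitioning and higher-order Cheeger inequalities, Journal of the ACM 61 (6) (2014).

[12] A. W. Marcus, D. A. Spielman, N. Srivastava, Interlacing families IV: Bipartite Ramanujan graphs of all sizes, SIAM Journal on Computing 47 (6) (2018).

[13] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.
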